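# The price of combining regression procedures under an arbitrary response model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The familiar optimal rates for combining regression estimators rest on lower bounds for Gaussian errors. We determine how the price of combining depends on the law of the response and on the risk $r$ of the best combination. For every model in which the conditional law of the response ranges over a compact family, the price, capped at $r$, is given up to logarithmic factors by a testing problem for two mixtures and a single observation. One procedure attains it, with leading constant one, without knowing $r$ or the design distribution. No density or moment is assumed. For example, consider the best $l_1$-constrained combination of $n$ candidates and ignore logarithms. The price is $n^{-1/2}$ for Gaussian errors, $n^{-2/3}+r^{1/4}n^{-1/2}$ for uniform errors, and $n^{-2/3}+\min\{(r/n)^{2/5},n^{-1/2}\}$ for exponential errors. Thus error laws with Hellinger moduli of the same order can have polynomially different prices.

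*Keywords:* aggregation; linear combining; minimax regret; non-regular errors; oracle inequality

## 1. Introduction

Regression procedures are combined for two purposes, which Yang (2004) named *adaptation* and *improvement*. The first is to match the best of $M$ candidates. The second is to match their best linear combination, with coefficients in the unit $l_1$ ball. In both cases, the price is the amount by which the risk of the combined estimator must exceed the target.

For Gaussian errors the prices are known. Adaptation costs $(\log M)/n$, and improvement costs $\min\{M/n,n^{-1/2}\}$ apart from a logarithm (Juditsky and Nemirovski 2000; Tsybakov 2003; Yang 2004). Wang *et al.* (2014) extended this theory to sparse combinations, and Peng (2026) to affine estimators.

Yang's model allows a general known error law. His condition A3, however, forces that law to be regular, and his lower bound is for the normal law. For compactly supported errors he suggests adding Gaussian noise to the response. This leaves open what combining costs under the error law that one actually has.

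Two lines of work bear on the question. The first exploits irregular errors. It includes the $\rho$-estimators of Baraud *et al.* (2017), linear regression with uniform errors (Yi and Neykov 2021), and location estimation through smoothed Fisher information or the Hellinger modulus (Gupta *et al.* 2022; Compton and Valiant 2025). These results either take the model to be correct or measure its error in a Hellinger-type distance, with a leading constant above one. The second line allows an incorrect model and obtains smaller remainders when the best risk or approximation error is small (Srebro *et al.* 2010; Rakhlin *et al.* 2017). It makes no use of the shape of the error law.

The two approaches are hard to join. Least squares aims at the best $L_2$ approximation but ignores the information in a jump of the error density. Likelihood methods use that information but aim at a different approximation.

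We resolve this conflict, up to logarithmic factors, for a general response model. It covers additive errors with any known law, unknown heteroscedastic errors under moment constraints, and non-additive responses. The answer is the modulus $\Phi$ defined in (1) below. To our knowledge, both the characterization and the resulting prices for uniform and exponential errors are new. For those two laws, in Yang's formulation with a multiplicative constant, combining $n^\tau$ candidates costs $n^{-(1-\tau/2)}$ up to $\tau=2/3$ and $n^{-2/3}$ afterwards. Adding a fixed amount of Gaussian noise therefore loses a power of $n$.

The main idea is to build a different transformation of the response for each amplitude at which two candidates may differ, and to join these transformations by chaining. Several ingredients are borrowed. The duality between testing and estimating a linear functional goes back to Donoho and Liu (1991); see also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Selection through estimated risk differences follows Baraud *et al.* (2017) and Lugosi and Mendelson (2020). We also use Maurey's sampling argument (Pisier 1981), the star geometry of Audibert (2007) and Liang *et al.* (2015), and the adaptation principle of Lepski (1990).

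Section 2 contains the upper and lower bounds. Section 3 treats several targets at once, and Section 4 computes the price in five models. Extensions and limitations are discussed in Section 5, and the remaining proofs are in Section 6.

## 2. Risk bounds for a general response model

Let $(X_i,Y_i)_{i=1}^n$, $n\ge2$, be independent copies of $(X,Y)$. The law $P_X$ is arbitrary and unknown. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$. Two conditions are used.

**A1.** We are given a compact metric space $\Omega$, a continuous map $t$ from $\Omega$ onto $[-1,1]$, and a weakly continuous family $(Q_\omega)_{\omega\in\Omega}$ of laws on a Polish space. Given $X=x$, the response has law $Q_{\omega(x)}$, where $\omega(\cdot)$ is an unknown measurable map. The function to be estimated is $f(x)=t(\omega(x))$.

**A2.** The candidates $f_1,\dots,f_M$ satisfy $\|f_j\|_\infty\le2$.

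The model $Y=f(X)+\varepsilon$, with $|f|\le1$ and independent errors of any known law, satisfies A1 with $\Omega=[-1,1]$. A larger $\Omega$ allows nuisance features that vary with $x$. The candidates are fixed functions until Section 3.

Let $\mathbf F_k$ consist of the functions $\sum_j\theta_jf_j$ with $\|\theta\|_1\le1$ and at most $k$ non-zero coefficients. Fix $1\le k\le M$. The choice $k=M$ is combining for improvement, and $k=1$ covers combining for adaptation. Put
$$R(g)=\|g-f\|^2,\qquad R^*=\min_{g\in\mathbf F_k}R(g).$$
The *price at level* $r\ge0$ is
$$\Pi(r)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_{P_X,\ \omega(\cdot):\ R^*\le r}\ \{\mathrm ER(\hat f)-R^*\},$$
where the first supremum also ranges over covariate spaces.

For a law $\mu$ on $\Omega$, let $Q\mu=\int Q_\omega\,\mu(d\omega)$, and let $m(\mu)$ and $v(\mu)$ be the mean and variance of $t$ under $\mu$. Write
$$d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2,\qquad D(a)=\min\{k,4/a^2\}.$$
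Define
$$\Phi(r)=\sup\Big\{pa^2:\ \ p\,v(\mu_\pm)\le r,\ \ np\,d_H^2(Q\mu_+,Q\mu_-)\le D(a)\Big\}.\tag{1}$$
The supremum is over $0<p\le1$ and pairs of laws $\mu_\pm$ with $a=m(\mu_+)-m(\mu_-)>0$.

Informally, two combinations differ by $a$ on a region of probability $p$, where they have $D(a)$ degrees of freedom. The part of $f$ that no combination captures acts as a random effect. It may use variance $r/p$ to hide the difference.

Taking $a=2$ and $p=1/(2n)$ shows that $\Phi\ge2/n$. A pair remains feasible when $p$ and $r$ are decreased in proportion. Hence
$$2/n\le\Phi(r)\le4,\qquad\Phi(r)\text{ is non-decreasing},\qquad\Phi(r)/r\text{ is non-increasing}.\tag{2}$$
In particular, $\Phi$ is continuous on $(0,\infty)$.

Throughout, $L=\log_2(4n)$ and $\lambda=L^2\log(2M)$. Constants $C,C_0,C_1,\dots$ are absolute, except in Section 4 and its proof, where they may depend on the model.

### 2.1. Estimating inner products with the residual

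A difference of risks is an inner product with a residual. The following result estimates all such inner products at once. It is proved in Section 6.

**Proposition 1.** *Assume* A1 *and* A2*, and let* $\phi=\Phi(r)\le r$*. There are statistics* $S_r(u,z)$ *such that, with probability at least* $1-n^{-2}$*, for all* $u\in2\mathbf F_{3k}$ *and* $z\in\mathbf F_{3k}$*,*
$$|S_r(u,z)-\langle u,f-z\rangle|\le\frac{\|u\|^2}{100}+C_1L\,\frac\phi r\,\|f-z\|^2+C_1\lambda\phi .$$

### 2.2. The combining procedure

Take $C_1\ge1$ and $C_0=200C_1$. Let $r_n$ be the smallest $r$ with $C_0L\Phi(r)\le r$. By (2), this inequality holds for all $r\ge r_n$. Let
$$\mathcal R=\{2^jr_n:0\le j\le\lceil\log_2n\rceil\}.$$
Its largest element is at least $1$, and hence at least $R^*$. Let $N_k\subset\mathbf F_k$ and $N_{2k}\subset\mathbf F_{2k}$ be finite $1/n$-nets in the supremum norm.

*Step 1.* For $r\in\mathcal R$, $g\in N_{2k}$ and $g'\in N_k$, compute
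$$T_r(g,g')=-2S_r\Big(g-g',\ \frac{19g+17g'}{36}\Big).$$

*Step 2.* Form the sets
$$\mathcal C_r=\Big\{g\in N_{2k}:\max_{g'\in N_k}T_r(g,g')\le22C_1\lambda\Phi(r)\Big\}.$$

*Step 3.* Find the smallest $\hat r\in\mathcal R$ for which $\bigcap_{r\ge\hat r}\mathcal C_r$ is non-empty. Let $\hat f$ be the first member of this intersection in a fixed ordering. If there is no such $\hat r$, put $\hat f=0$.

The output is a linear combination of the candidates with $\|\theta\|_1\le1$.

### 2.3. An upper bound

**Theorem 1.** *Under* A1 *and* A2*, for every* $P_X$ *and* $\omega(\cdot)$*,*
$$\mathrm E\|\hat f-f\|^2\le R^*+C\lambda\,\Phi(\max\{R^*,r_n\}).$$
*The same bound holds for* $\|\hat f-f\|^2$ *with probability at least* $1-L/n^2$*.*

**Proof.** Let $g^*$ minimize $R$ over $\mathbf F_k$. Let $g^\circ\in\mathbf F_{2k}$ minimize $R$ over the union of the segments joining $g^*$ to points of $\mathbf F_k$. Fix $g'\in\mathbf F_k$. Optimality of $g^\circ$ on its own segment gives
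$$\|g^*-g^\circ\|^2\le R(g^*)-R(g^\circ)\le R(g')-R(g^\circ).$$
Comparison with $(g^*+g')/2$ gives $\|g'-g^*\|^2\le4\{R(g')-R(g^\circ)\}$. By the triangle inequality,
$$R(g^\circ)-R(g')+\tfrac19\|g^\circ-g'\|^2\le0.\tag{3}$$

Work on the event that Proposition 1 holds for every $r\in\mathcal R$. It has probability at least $1-L/n^2$. Fix $r\in\mathcal R$ with $r\ge R^*$, and put $\phi=\Phi(r)$. For $u=g-g'$ and $z=(19g+17g')/36$,
$$-2\langle u,f-z\rangle=R(g)-R(g')+\|u\|^2/18 .$$
Suppose that $g$ or $g'$ has risk at most $4r$. Then $\|f-z\|^2\le8r+2\|u\|^2$. Since $C_1L\phi/r\le1/200$, Proposition 1 shows that $T_r$ estimates the last display with error at most $\|u\|^2/18+18C_1\lambda\phi$. Therefore
$$R(g)-R(g')-18C_1\lambda\phi\ \le\ T_r(g,g')\ \le\ R(g)-R(g')+\tfrac19\|u\|^2+18C_1\lambda\phi.\tag{4}$$

Moving to a nearest net point changes a risk by at most $6/n\le3\phi\le3r$. Let $g\in N_{2k}$ be nearest to $g^\circ$. Then $R(g)\le4r$, and (3) holds for $g$ with right-hand side $7/n\le4\phi$. By (4), $g\in\mathcal C_r$.

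This $g$ does not depend on $r$. Consequently $\hat f\in\mathcal C_r$ for the smallest $r\in\mathcal R$ with $r\ge R^*$. Apply the left inequality of (4) to $\hat f$ and the point of $N_k$ nearest to $g^*$. This gives
$$R(\hat f)\le R^*+43C_1\lambda\Phi(r).$$
Since $r\le2\max\{R^*,r_n\}$, property (2) yields the probability bound. The bound in expectation follows because $R(\hat f)\le9$ and $\Phi\ge2/n$. □

### 2.4. A lower bound

**Theorem 2.** *In every model satisfying* A1*,* $\Pi(r)\ge\Phi(r)/128$ *for all* $r\ge0$*. This remains true when* $P_X$ *is known.*

The proof is in Section 6. Together, the two theorems give
$$\Phi(r)/128\le\Pi(r)\le C\lambda\Phi(r)\qquad\text{for }r\ge r_n.$$
For $r<r_n$ we have $r<C_0L\Phi(r)$. Thus, for every model and all $n,M,k,r$,
$$\tfrac1{128}\min\{\Phi(r),r\}\ \le\ \min\{\Pi(r),r\}\ \le\ C\lambda\min\{\Phi(r),r\}.\tag{5}$$

**Remark 1.** The modulus also detects models in which leading constant one is impossible. Suppose $Y$ is binary with log-odds $f(X)$. An equal mixture of $t=0$ and $t=1$ gives the same response law as a single point $t_0<1/2$. Hence $\Pi(r)\ge cr$ for all $n$ and all $r\le1$, with $c>0$ absolute.

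## 3. Combining procedures in several directions

We now let the candidates depend on data and remove the need to choose $k$. Split $3n$ observations into three equal parts. On the first, run $M$ procedures to obtain estimators $\hat f_{j,n}$ bounded by $2$. On the second, apply Section 2.2 for each $k\le M$, obtaining $\hat g_1,\dots,\hat g_M$. On the third, combine these with $k=1$, and call the result $\tilde f$.

Write $\Phi_k$ and $r_{n,k}$ to show the dependence on $k$. Let $R_k^*$ be the infimum of $\mathrm E\|f-\sum_j\theta_j\hat f_{j,n}\|^2$ over $k$-sparse $\theta$ with $\|\theta\|_1\le1$.

**Corollary 1.** *Under* A1*,*
$$\mathrm E\|\tilde f-f\|^2\le\min_{k\le M}\Big\{R_k^*+C\lambda^2\,\Phi_k(\max\{R_k^*,r_{n,k}\})\Big\}.$$

**Proof.** Fix $k$. Put $\rho=\max\{R_k^*,r_{n,k}\}$ and $\phi=\Phi_k(\rho)\le\rho$. We have $\Phi_1\le\Phi_k$ and $r_{n,1}\le r_{n,k}$. By (2), for all $x\ge0$,
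$$\Phi_1(\max\{x,r_{n,1}\})\le\Phi_k(\max\{x,r_{n,k}\})\le\phi\,(1+x/\rho).\tag{6}$$
The best risk given the first part has expectation at most $R_k^*$. Theorem 1, applied conditionally, therefore gives $\mathrm ER(\hat g_k)\le R_k^*+C\lambda\phi\le C'\lambda\rho$. A second application gives $\mathrm ER(\tilde f)\le\mathrm ER(\hat g_k)+C\lambda\phi(1+C'\lambda)$. □

## 4. The price under particular error laws

Let $Y=f(X)+\varepsilon$. Call a known error law *regular* if it has finite variance and its squared Hellinger distance from its shift by $a$ is $O(a^2)$. Condition A3 of Yang (2004) implies this.

In the last model below, the error law is unknown and may depend on $x$. It satisfies only $\mathrm E(\varepsilon\mid X)=0$ and $\mathrm E(|\varepsilon|^q\mid X)\le1$, for a given $q\in(1,2]$. Here $\Omega$ is the set of admissible response laws. Tightness, uniform integrability and Fatou's lemma give A1. Put
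$$q'=q/(q-1),\qquad\beta=\min\{\sqrt k/n,\ n^{-2/3}\}.$$

**Corollary 2.** *For* $0\le r\le1$*, the order of* $\Phi(r)$ *is as follows.*

| Errors | Order of $\Phi(r)$ |
|---|---|
| regular | $\min\{k/n,\ n^{-1/2}\}$ |
| identically zero | $1/n+\min\{k/n,\ (r/n)^{1/2}\}$ |
| uniform on $[-1,1]$ | $\beta+\min\{k/n,\ (rk/n^2)^{1/3},\ r^{1/4}n^{-1/2}\}$ |
| standard exponential | $\beta+\min\{k/n,\ n^{-1/2},\ (r^2k/n^2)^{1/4},\ (r/n)^{2/5}\}$ |
| bounded $q$th moment | $\min\{(k/n)^{2/q'},\ n^{-2/(2+q')}\}$ |

*In each case,* $\Phi(r)/128\le\Pi(r)\le CL\lambda\Phi(r)$ *over the whole range. Moreover, the estimator of Section* 2.2 *satisfies*
$$\mathrm E\|\hat f-f\|^2\le2R^*+C\lambda^2\Phi(0).\tag{7}$$

Up to logarithms, the first row is the classical price, and the second has the form of the bounds of Srebro *et al.* (2010). By Theorem 2 with $r=0$, no leading constant would allow a remainder of smaller order than $\Phi(0)$ in (7).

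**Remark 2.** The first four rows agree at $r=1$. A worst-case analysis with leading constant one therefore cannot distinguish these error laws. The differences appear when the best combination is accurate, which is when combining is most worthwhile.

**Remark 3.** For both uniform and exponential errors, a shift by $a$ has squared Hellinger distance of order $a$. Yet for $k=M=n$ and $r=n^{-1/4}$, their prices are $n^{-9/16}$ and $n^{-1/2}$, apart from logarithms. So the mixtures in (1) cannot be replaced by point masses, or by shifts of one smoothing kernel.

## 5. Generalization

The upper bound uses little about linear combinations. Let $\mathbf F$ be compact in the supremum norm and bounded by $2$, with $\epsilon$-entropy at most $D(\epsilon)$ in that norm. Suppose that $D$ is non-increasing, $\epsilon^2D(\epsilon)$ is non-decreasing, and $D(2)\ge1$.

Replace $\mathbf F_k$ by $\mathbf F$, and replace $\mathbf F_{2k}$ and $\mathbf F_{3k}$ by the $l_1$-constrained combinations of two and three members of $\mathbf F$. Lemma 2 below then holds with non-random approximations and log-cardinality $C\{D(\epsilon)+L\}$. Theorem 1 follows with this $D$ in (1) and with $\lambda=L^2$. This covers Hölder balls whose smoothness is at least half the dimension.

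The results have some limitations. The factor $\lambda$ is not claimed to be sharp. In a general model, (5) does not determine the price when it exceeds $r$. The procedure does not exploit knowledge that an unknown nuisance parameter is constant in $x$. Finally, like Yang's procedure, it searches large nets and is not computationally efficient.

## 6. Proofs of the results

Write $Q_\omega\psi=\int\psi\,dQ_\omega$. In Lemma 1 and the proof of Proposition 1, $\phi=\Phi(r)\le r$ and $\eta=\phi/r$.

We use the following case of the minimax theorem of Fan (1953). Let $J$ be a real function on the product of a compact convex Hausdorff set and a convex set. If $J$ is continuous and affine in the first variable and convex in the second, then the maximum over the first variable and the infimum over the second may be interchanged.

**Lemma 1.** *Let* $\sqrt{2\phi}\le a\le2$ *and* $B=n\phi/D(a)$*. There is a measurable function* $\psi(y,z)$ *such that, for all* $\omega\in\Omega$ *and* $z\in[-2,2]$*,*
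$$|Q_\omega\psi(\cdot,z)-(t(\omega)-z)|\le CaW_z(\omega),\qquad Q_\omega\psi^2(\cdot,z)\le CBW_z(\omega),$$
*where* $W_z=1+\eta(t-z)^2/a^2$*.*

**Proof.** Take $p=2\phi/a^2$ in (1). Since $pa^2>\Phi(r)$, no pair with mean difference $a$ is feasible for this $p$. Hence
$$m(\mu_+)-m(\mu_-)=a,\quad v(\mu_\pm)\le\frac{a^2}{2\eta}\quad\Longrightarrow\quad d_H^2(Q\mu_+,Q\mu_-)>\frac{a^2}{2B}.\tag{8}$$

*Centres in* $[-1,1]$. Fix $c\in[-1,1]$ and choose $\omega_c$ with $t(\omega_c)=c$. Consider the triples $(\mu,\mu',\nu)$ of non-negative measures on $\Omega$ with $\int W_c\,d(\mu+\mu'+\nu)=1/2$. They form a weakly compact convex set. For bounded continuous $\psi$, put
$$J=\frac1a\int(t-c-Q_\omega\psi)\,d(\mu-\mu')+\frac1B\int Q_\omega\psi^2\,d\nu .$$
We show that $\inf_\psi J\le3$ for each triple.

Complete $\mu+\nu$ and $\mu'+\nu$ to probability measures $\pi_+$ and $\pi_-$ by adding mass at $\omega_c$. At least $1/2$ is added to each, and $\int(t-c)^2d\pi_\pm\le a^2/(2\eta)$. Let
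$$\Delta=m(\pi_+)-m(\pi_-)=\int(t-c)\,d(\mu-\mu').$$
If $\Delta\le a$, then $\psi=0$ gives $J\le1$.

Suppose $\Delta>a$. Put $\bar\pi=(\pi_++\pi_-)/2$ and $P=Q\bar\pi$, and write $dQ\pi_\pm=(1\pm\ell)\,dP$, where $|\ell|\le1$ and $P\ell=0$. The two laws
$$\bar\pi\pm\frac a{2\Delta}(\pi_+-\pi_-)$$
are convex combinations of $\pi_+$ and $\pi_-$, and they satisfy the hypotheses of (8). Their response laws have $P$-densities $1\pm a\ell/\Delta$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$, (8) gives $\Delta^2<4B\,P\ell^2$.

Define
$$\psi_0=\frac{\Delta\ell}{2P\ell^2},\qquad\psi=\psi_0-Q_{\omega_c}\psi_0 .$$
Then $P\psi_0=0$ and $P\psi_0^2\le B$. As $Q_{\omega_c}\le2P$, we have $(Q_{\omega_c}\psi_0)^2\le2B$, and so $P\psi^2\le3B$. Since $Q_{\omega_c}\psi=0$,
$$\int Q_\omega\psi\,d(\mu-\mu')=(Q\pi_+-Q\pi_-)\psi=\Delta.$$
The first term of $J$ thus vanishes. The second is at most $3$, because $Q\nu\le P$. Finally, $J$ is continuous in $\psi\in L_2(P)$, where bounded continuous functions are dense. This proves the claim.

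By the minimax theorem, some $\psi_c$ has $J\le4$ for all triples. Triples consisting of a single point mass give
$$|Q_\omega\psi_c-(t-c)|\le8aW_c,\qquad Q_\omega\psi_c^2\le8BW_c.\tag{9}$$

*General centres.* Applying (8) to two point masses gives $a^2\le4B$. Let $s=\min\{1,a/\sqrt\eta\}$. Taking $c=0$ and $t=s$ in (9) gives $s\le16a+4\sqrt B\le36\sqrt B$.

For $z\in[-2,2]$, clip $z$ to $[-1,1]$ and let $c$ be the nearest point of a fixed finite $a$-net of that interval. Set $\psi(y,z)=\psi_c(y)+c-z$. Since $|t-c|\le|t-z|+a$, we have $W_c\le3W_z$. Also
$$(c-z)^2\le2a^2+2\min\{1,(t-z)^2\}\le2a^2+2s^2W_z\le CBW_z.$$
The lemma now follows from (9). □

**Lemma 2.** *For* $1/(2n)\le\epsilon\le2$*, there is a finite set* $G_\epsilon$ *of functions bounded by* $2$*, with* $\log|G_\epsilon|\le CD(\epsilon)L\log(2M)$*, that has the following property. For each* $g\in\mathbf F_{3k}$ *there is a random* $\tilde g\in G_\epsilon$ *such that* $\mathrm P(|\tilde g(x)-g(x)|>\epsilon)\le n^{-2}$ *for every* $x$*.*

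**Proof.** If $k\le4/\epsilon^2$, round the coefficients of $g$ towards zero to multiples of $\epsilon/(6k)$. The error is at most $\epsilon$. There are at most $\{M(12k/\epsilon+1)\}^{3k}$ outcomes, and $k/\epsilon\le32n^3$.

Otherwise, average $N=\lceil CL/\epsilon^2\rceil$ independent functions, each equal to $\operatorname{sign}(\theta_j)f_j$ with probability $|\theta_j|$ and to zero with the remaining probability. There are at most $(2M+1)^N$ outcomes, and Hoeffding's inequality gives the accuracy. □

**Proof of Proposition 1.** If $\phi>1$, take $S_r=0$, since $|\langle u,f-z\rangle|\le12$. So assume $\phi\le1$. Let $K\ge1$ be a constant to be fixed at the end. The constants $C$ below do not depend on $K$.

*Construction.* Let $b$ range over the powers of two in $[1/n,1]$, of which there are at most $L$. Put
$$a_b=\max\{b/K,\sqrt{2\phi}\},\qquad B_b=\frac{n\phi}{D(a_b)},\qquad\tau_b=\frac{bB_b}{a_b^2}.$$
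Let $\psi_b$ be the function of Lemma 1 for $a=a_b$, clipped to $[-\tau_b,\tau_b]$.

Lemma 2 provides random approximations $\tilde u_b\in2G_{b/2}$ of $u$ with accuracy $b$, and $z_b\in G_{a_b}$ of $z$ with accuracy $a_b$. Put
$$u_b=\tilde u_b\,1\{|\tilde u_b|>2b\},\qquad u_2=0.$$
Let $w_b$ be $u_b-u_{2b}$, clipped to $[-9b,9b]$. With $\tilde{\mathrm E}$ denoting expectation over these approximations only, define
$$S_r(u,z)=\tilde{\mathrm E}\sum_b\frac1n\sum_{i=1}^nw_b(X_i)\,\psi_b(Y_i,z_b(X_i)).$$

*One scale.* Fix $b$, and drop it from $a_b,B_b,\tau_b$. Fix a possible value $(w,\zeta)$ of $(w_b,z_b)$, and put
$$\xi=w(X)\psi_b(Y,\zeta(X)),\qquad W=1+\eta(f-\zeta)^2/a^2,\qquad I=\int_{\{w\ne0\}}W\,dP_X.$$
Clipping changes the conditional mean of $\psi$ by at most $CBW/\tau=Ca^2W/b$. With $\kappa=1/(9b\tau)$, Lemma 1 therefore gives
$$|\mathrm E\xi-\langle w,f-\zeta\rangle|\le C(ab+a^2)I,\qquad\kappa\,\mathrm E\xi^2\le Ca^2I,\qquad|\kappa\xi|\le1.$$
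Since $e^y\le1+y+y^2$ for $|y|\le1$, Chernoff's bound shows that
$$\Big|\frac1n\sum_i\xi_i-\mathrm E\xi\Big|\le\kappa\,\mathrm E\xi^2+\frac{h}{\kappa n}$$
with probability at least $1-2e^{-h}$.

The number $N_b$ of possible pairs $(w,\zeta)$ satisfies $\log N_b\le C\{D(a)+D(b)\}L\log(2M)$. Take $h=\log N_b+3\log(2n)$. We have $b\le Ka$, so $b^2D(b)\le K^2a^2D(a)$. Also $D(a)\ge1$. Hence
$$\frac h{\kappa n}=\frac{9\phi\,b^2h}{a^2D(a)}\le CK^2\phi L\log(2M).$$
By a union bound, with probability at least $1-n^{-2}$, for all $b$ and all possible pairs,
$$\Big|\frac1n\sum_i\xi_i-\langle w,f-\zeta\rangle\Big|\le C(ab+a^2)I+CK^2\phi L\log(2M).\tag{10}$$

*Summing the scales.* Sum (10) over $b$ and average over the approximations. Simultaneously for all $u$ and $z$,
$$|S_r(u,z)-\langle u,f-z\rangle|\le\int\tilde{\mathrm E}\,e(x)\,P_X(dx)+CK^2\lambda\phi,$$
where
$$e=\Big|u-\sum_bw_b\Big|\,|f-z|+\sum_b|w_b|\,|z_b-z|+C\sum_{b:\,w_b\ne0}(a_bb+a_b^2)\Big\{1+\frac{\eta(f-z_b)^2}{a_b^2}\Big\}.$$

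Fix $x$. We always have $e(x)\le CKL$. The probability that some approximation misses its accuracy at $x$ is at most $2L/n^2$. That event contributes at most $CK\phi$ to $\tilde{\mathrm E}e(x)$.

Suppose instead that all approximations are accurate at $x$. Then $|u-u_b|\le3b$ there, and $u_b\ne0$ implies $|u|>b$. No $w_b$ is altered by clipping, so the sum telescopes, and
$$\Big|u-\sum_bw_b\Big|\le\frac6n,\qquad|w_b|\le9b\,1\{|u|>b\},\qquad|z_b-z|\le a_b.$$
It follows that
$$e\le\frac{18}n+C\sum_{b<|u|}(a_bb+a_b^2)+CKL\eta(f-z)^2 .$$
The scales with $a_b=b/K$ contribute at most $Cu^2/K$ to the sum, by geometric summation. Each other scale contributes at most $CK\phi$. Therefore
$$\tilde{\mathrm E}e\le\frac CKu^2+CKL\{\phi+\eta(f-z)^2\}.$$
Integrate, and choose $K$ so that $C/K\le1/100$. □

**Proof of Theorem 2.** Fix $p$ and $\mu_\pm$ feasible in (1). Let $c=\{m(\mu_+)+m(\mu_-)\}/2$, and let $d$ be the largest power of two not exceeding $D(a)$.

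Take $X=(I,U)$, where $U$ is uniform on $[0,1]$ and independent of the cell index $I\in\{0,\dots,d\}$. Each of the cells $1,\dots,d$ has probability $p/(2d)$. Let $H$ be a $d\times d$ Hadamard matrix whose first column consists of ones. For $j\le d$, put $f_j=2H_{ij}$ on cell $i\ge1$ and $f_j=0$ on cell $0$. The other candidates are zero.

For $\sigma\in\{-1,1\}^d$, let $f_\sigma$ equal $c+a\sigma_i/2$ on cell $i\ge1$ and zero on cell $0$. With $e_1$ the first coordinate vector, its coefficients are
$$\theta=\frac c2e_1+\frac a{4d}H^{\mathsf T}\sigma,\qquad\|\theta\|_1\le\frac12+\frac{a\sqrt d}4\le1.$$
Since $d\le k$, we have $f_\sigma\in\mathbf F_k$.

Draw $\sigma$ uniformly. Split each cell $i\ge1$ into $N$ equal intervals, and give $\omega(\cdot)$ an independent value from $\mu_{\sigma_i}$ on each. On cell $0$ use a fixed $\omega$ with $t(\omega)=0$. Given $\sigma$, the expectation of $\|f-f_\sigma\|^2$ is at most $r/2$. By the law of large numbers,
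$$R^*\le\|f-f_\sigma\|^2\le r$$
with probability tending to one as $N\to\infty$. When $r=0$ this holds almost surely.

Any estimator may be clipped to $[-1,1]$ without increasing its loss. Given $\sigma$ and the data, $f-f_\sigma$ has mean zero on every interval that contains no observation. The other intervals have total probability at most $n/N$. Averaging over the prior therefore gives
$$\mathrm E\{R(\hat f)-R^*\}\ge\mathrm E\|\hat f-f_\sigma\|^2-O(n/N).$$

Given $\sigma$, the data are within total variation $n^2/N$ of an independent sample in which $Y$ has law $Q\mu_{\sigma_i}$ on cell $i\ge1$. In that model, changing one sign changes the law of the sample by squared Hellinger distance at most
$$\frac{np}{2d}\,d_H^2(Q\mu_+,Q\mu_-)\le\frac{D(a)}{2d}\le1.$$
The Hellinger affinity is then at least $1/2$. By Le Cam's inequality, any test of one sign has average error probability at least $1/16$.

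Test $\sigma_i$ by comparing the mean of $\hat f$ on cell $i$ with $c$. An error costs at least $(p/2d)(a/2)^2$ in squared distance from $f_\sigma$. Summing over the cells gives
$$\mathrm E\|\hat f-f_\sigma\|^2\ge pa^2/128-o(1).$$
Losses are bounded, so restricting the prior to $\{R^*\le r\}$ changes the Bayes regret by $o(1)$, uniformly in the estimator. Let $N\to\infty$ and take the supremum in (1). □

**Proof of Corollary 2.** Let $V(a,s)$ be the supremum of $a^2/d_H^2(Q\mu_+,Q\mu_-)$ over pairs with mean difference $a$ and variances at most $s^2$. Optimizing $p$ in (1) gives
$$\Phi(r)=\sup_{0<a\le2,\ 0\le s\le1}\min\Big\{a^2,\ \frac{ra^2}{s^2},\ \frac{V(a,s)D(a)}n\Big\},\tag{11}$$
with the middle term omitted when $s=0$. Upper bounds on $V$ follow from the Cauchy–Schwarz inequality
$$(P\psi-P'\psi)^2\le2d_H^2(P,P')\,(P\psi^2+P'\psi^2).$$
Lower bounds are needed only for $a,s\le1/2$, because dividing both by four preserves the order of each expression below. Put $c=m(\mu_+)$. Let $Z$ have density $\cos^2(\pi z/2)$ on $[-1,1]$.

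*Regular errors.* The function $\psi(y)=y$ and a pair of point masses give $V\asymp1$.

*Zero errors.* The function $\psi(y)=y-c$ gives $V\lesssim a^2+s^2$. Point masses and the laws of $sZ\pm a/2$ give the reverse bound.

*Uniform errors.* Let $\psi(y)$ be the even integer nearest to $y-c$, as in dithered quantization. Given $t$, its mean is $t-c$ and its second moment is $2|t-c|$. Hence $V\lesssim a+s$. Point masses give $V\gtrsim a$. The Fisher information of $\varepsilon+sZ$ is a finite constant times $1/s$, so the laws of $sZ\pm a/2$ give $V\gtrsim s$.

*Exponential errors.* We show that $V\asymp\min\{1,w\}$, where $w=a+s^2/a$. The function $\psi(y)=y$ gives $V\lesssim1$. For $w\le1$, use
$$\psi(y)=(y-c-w-1)\,1\{y<c+w\}.$$
Given $t$, its mean is $\min\{t-c-w,0\}$ and its second moment is at most $16(w+|t-c|)$. Since $(x-w)_+\le x^2/(4w)$, its means under $Q\mu_+$ and $Q\mu_-$ differ by at least $3a/4$. As $s\le w$, we obtain $V\lesssim w$.

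Point masses give $V\gtrsim a$. For $s\ge a$, put $w'=\min\{1,s^2/a\}$. Let $\mu_-$ be concentrated at $0$, and let $\mu_+$ put mass $a/w'$ at $w'$ and the rest at $0$. Then $v(\mu_+)\le s^2$, and
$$d_H^2\le\chi^2=(a/w')^2(e^{w'}-1)\le2a^2/w'.$$
Thus $V\gtrsim w'$.

*Bounded $q$th moment.* Clipping $y$ at $\pm(C/a)^{1/(q-1)}$ gives bias at most $a/4$ and second moment $O(a^{2-q'})$. Conversely, compare $Y=0$ with a response equal to $a/\alpha$ with probability $\alpha=(2a)^{q'}$ and to zero otherwise. Both are admissible, and $d_H^2\le2\alpha$. Hence $V\asymp a^{2-q'}$.

It remains to evaluate (11), where the summands of $V$ may be treated separately. For $V=1$, $a^2$, $a$ and $a^{2-q'}$, take $s=0$. The respective orders are
$$\min\{k/n,n^{-1/2}\},\qquad 1/n,\qquad\beta,\qquad\min\{(k/n)^{2/q'},n^{-2/(2+q')}\}.$$

For $V=s^j$, $j=1,2$, we may assume $r\ge1/n$, since for smaller $r$ the contribution is dominated by the preceding terms. We may also assume $s\ge\sqrt r$. Maximizing over $a$ leaves
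$$\sup_{\sqrt r\le s\le1}\min\{s^jk/n,\ (rs^{j-2}/n)^{1/2}\}.$$
This gives the remaining terms for uniform errors ($j=1$) and zero errors ($j=2$).

For $V=\min\{1,s^2/a\}$, maximizing over $s$ leaves
$$\sup_a\min\{a^2,\ D(a)/n,\ (raD(a)/n)^{1/2}\}.$$
All three terms are non-decreasing up to $a=2/\sqrt k$, and the last two decrease afterwards. This gives the remaining term for exponential errors.

Finally, every row of the table satisfies $\Phi(r)\le C\{\Phi(0)+\sqrt{r\Phi(0)}\}$. This extends to $r>1$, where $\Phi$ is constant. Hence $r_n\le CL^2\Phi(0)$ and $\Phi(r_n)\le CL\Phi(0)$. Theorems 1 and 2 now give the bounds on $\Pi$. Inequality (7) follows from $C\lambda\sqrt{R^*\Phi(0)}\le R^*+C^2\lambda^2\Phi(0)$. □
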